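\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}


\begin{document}

\title[The fastest decay of an optimal state semigroup]
{On the fastest decay of an optimal state semigroup when the free dynamics is normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

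\begin{abstract}
In this article we determine how fast the optimal state of the linear-quadratic problem can tend to zero, for the class of control systems of Acquistapace, Bucci and Lasiecka, when the free generator is similar to a normal operator and the two exponents of the class satisfy $\epsilon<1-\gamma$. This is the range in which Acquistapace and Bucci identified the domain of the closed-loop generator. A nonzero optimal trajectory cannot decay faster than $\exp(-Ct^{(4-4\gamma)/(3-4\gamma)})$ if $\gamma<3/4$, nor faster than $\exp(-e^{Ct})$ if $\gamma=3/4$. We construct systems with a diagonal free generator which attain these rates in operator norm, up to the constants, and for every $\gamma>3/4$ one whose optimal state semigroup is nilpotent. In all these examples the closed-loop generator has empty spectrum. The exponents of the clamped thermoelastic plate with Dirichlet thermal control lie in the nilpotent range. We show that its closed-loop generalized eigenvectors are nevertheless complete, for the observation operators allowed by the theory.
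\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

The infinite horizon linear-quadratic (LQ) problem asks for the minimum of
\begin{equation}\label{e:cost}
J(u)=\int_0^\infty\big(\|Ry(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt
\end{equation}
over $u\in L^2(0,\infty;U)$, subject to
\begin{equation}\label{e:state}
y'=Ay+Bu\,,\qquad y(0)=x\in Y\,.
\end{equation}
Acquistapace, Bucci and Lasiecka \cite{abl} solved this problem for a class of systems modelled on coupled hyperbolic-parabolic partial differential equations (PDE) with boundary control. The class depends on two exponents: $\gamma$ measures the singularity of $e^{At}B$ at $t=0$, and $\epsilon$ is an order of smoothness on which the gain operator $B^*P$ is bounded. The optimal state is $\hat y(t)=\Phi(t)x$, where $\Phi(t)$ is an exponentially stable $C_0$-semigroup. Under the constraint $\epsilon<1-\gamma$, Acquistapace and Bucci \cite{ab-generator} described its generator $A_P=A-BB^*P$ completely:
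\begin{equation}\label{e:domain}
\cD(A_P)=\bigcap_{\vartheta\in(0,1-\gamma)}
\big\{x\in\cD((-A)^\vartheta)\colon\ x-A^{-1}BB^*Px\in\cD(A)\big\}\,.
\end{equation}

Formula \eqref{e:domain} presents $A_P$ as a perturbation of $A$ of lower order. One would like to go further, and transfer the qualitative properties of $e^{At}$ to $\Phi(t)$. A favourable test case is that of a normal generator, for instance one with an orthonormal basis of eigenvectors. Every nonzero free trajectory is then bounded below by an exponential.

\smallskip
{\bf Question.} {\em Let $A$ be normal and let $\epsilon<1-\gamma$. How fast can a nonzero optimal trajectory decay? Can it vanish in finite time? Must $A_P$ have any spectrum at all?}

\smallskip
We prove that the fastest possible behaviour is the following, up to the value of the constant $C$:
\begin{equation}\label{e:table}
\begin{array}{ll}
0\le\gamma<3/4: & \exp\big(-Ct^{\kappa(\gamma)}\big)\,,\quad\text{where }\ \kappa(\gamma):=\dfrac{4-4\gamma}{3-4\gamma}\,;\\[3mm]
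\gamma=3/4: & \exp\big(-e^{Ct}\big)\,;\\[2mm]
3/4<\gamma<1: & \text{extinction in finite time.}
\end{array}
\end{equation}
Here $\gamma=0$ stands for a bounded control operator, and $\kappa(0)=4/3$. The lower bounds hold for each nonzero trajectory (Theorem~\ref{t:lower}). The examples attain the three behaviours for all trajectories at once, in operator norm (Theorem~\ref{t:examples}), so that their generators $A_P$ have empty spectrum. Thus, without further hypotheses, \eqref{e:domain} cannot be supplemented by the existence of even one eigenvalue. For normal $A$ it can be supplemented by backward uniqueness precisely when $\gamma\le3/4$.

The closest earlier work is of two kinds. On the control side, Kuiper and Zwart \cite{kuiper-zwart} and Wyss \cite{wyss} solve Riccati equations by means of Riesz bases of (generalized) eigenvectors of the Hamiltonian, under additional spectral hypotheses. Backward uniqueness for the \emph{free} thermoelastic dynamics is due to Lasiecka, Renardy and Triggiani \cite{lrt}. We are not aware of earlier sharp lower bounds for optimal trajectories.

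On the side of unique continuation, backward uniqueness and lower bounds for abstract differential inequalities go back to Lions and Malgrange \cite{lions-malgrange} and to Agmon and Nirenberg \cite{agmon-nirenberg}; our Lemma~\ref{l:carleman} is a classical estimate of this type. The exponent $4/3$ is the one found by Meshkov \cite{meshkov} for $|\Delta u|\le C|u|$. It is also sharp for abstract second order inequalities; see \cite{elton} and \cite[\S\,0.2]{filonov-krymskii}. The counterexamples of that theory, from Pli\'s \cite{plis} and Miller \cite{miller} onwards, use variable coefficients to push one chosen solution towards higher and higher modes. We borrow this mechanism. In our problem, however, the perturbation has to be independent of time, it has to act on every initial state, and it has to be the optimal feedback of a coercive cost. The further ideas that we borrow for the construction are credited in Section~\ref{s:examples}.

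\medskip
The paper is organized as follows. Section~\ref{ss:framework} recalls the framework, and Section~\ref{ss:statements} states the main results. The lower bounds are proved in Section~\ref{s:lower}, and the examples are built in Section~\ref{s:examples}. Section~\ref{s:plate} deals with the thermoelastic plate which motivated the framework.

\subsection{Underlying framework: the optimal state semigroup and its generator}\label{ss:framework}

Let $Y$, $U$, $Z$ be separable complex Hilbert spaces. As in \cite{ab-generator}, the fractional powers of $-A$ and $-A^*$ are written $A^\vartheta$ and ${A^*}^\vartheta$.

\begin{assumptions}[with exponents $\gamma,\epsilon\in(0,1)$]\label{a:main}
The operator $A$ generates an exponentially stable $C_0$-semigroup on $Y$, $B\in\cL(U,[\cD(A^*)]')$ and $R\in\cL(Y,Z)$. On $\cD(A^*)$ one has $B^*e^{A^*t}=F(t)+G(t)$, with $F(t)\in\cL(Y,U)$ and $G(t)\in\cL(\cD(A^*),U)$ for $t>0$. There are $C,\eta,T>0$ and $q\in(1,2)$ such that
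\begin{enumerate}
\item[1.] $\|F(t)\|_{\cL(Y,U)}\le C\,t^{-\gamma}e^{-\eta t}$ for $t>0$;
\item[2.] $G(\cdot)\in\cL(Y,L^p(0,T;U))$ for every $p\in[1,\infty)$;
\item[3a.] $G(\cdot){A^*}^{-\epsilon}\in\cL(Y,C([0,T];U))$;
\item[3b.] ${A^*}^{\epsilon}R^*RA^{-\epsilon}\in\cL(Y)$;
\item[3c.] $x\mapsto B^*e^{A^*\cdot}{A^*}^{\epsilon}x$ extends to an element of $\cL(Y,L^q(0,T;U))$.
\end{enumerate}
\end{assumptions}

We also allow the value $\gamma=0$. It means that $B\in\cL(U,Y)$ and $G=0$; condition 1 then holds with every positive exponent as well. We shall use the following known facts.

\begin{theorem}[\cite{abl}, Theorem~1.5; \cite{ab-uniqueness}, Theorem~2.11; \cite{ab-generator}]\label{t:known}
Let the Assumptions~\ref{a:main} hold.
\begin{enumerate}
\item[\bf A1.] For each $x\in Y$, problem \eqref{e:cost}-\eqref{e:state} has a unique optimal pair $(\hat u,\hat y)$. One has $\hat y(t)=\Phi(t)x$, where $\Phi(t)$ is an exponentially stable $C_0$-semigroup on $Y$.
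\item[\bf A2.] The optimal cost is $(Px,x)_Y$. Here $P$ is the only nonnegative self-adjoint element of $\cL(Y)$ such that $B^*P\in\cL(\cD(A^\epsilon),U)$ and
\begin{equation}\label{e:are}
(Px,Az)_Y+(Ax,Pz)_Y-(B^*Px,B^*Pz)_U+(Rx,Rz)_Z=0
\end{equation}
for all $x,z\in\cD(A)$.
\item[\bf A3.] If $\epsilon<1-\gamma$, the generator $A_P$ of $\Phi(t)$ has the domain \eqref{e:domain}, and $A_Px=A(x-A^{-1}BB^*Px)$.
\end{enumerate}
\end{theorem}

\subsection{The decay of the semigroup: statement of the main results}\label{ss:statements}

The lower bound does not need the constraint $\epsilon<1-\gamma$. It is expressed through
\[
\gamma_*:=\min\{\gamma,\,1-\epsilon\}\,,
\]
which equals $\gamma$ when the constraint holds. The function $\kappa$ is defined in \eqref{e:table}.

\begin{theorem}[Lower bounds]\label{t:lower}
Let the Assumptions~\ref{a:main} hold, let $A$ be similar to a normal operator, and let $\gamma_*\le3/4$. Then $\Phi(t)$ is injective for every $t\ge0$. Moreover, there is $C>0$ such that for every $x\ne0$, and for all $t$ larger than some $t_x$,
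\[
\|\Phi(t)x\|_Y\ge
\begin{cases}
\exp\big(-Ct^{\kappa(\gamma_*)}\big) & \text{if }\gamma_*<3/4\,,\\[1mm]
\exp\big(-e^{Ct}\big) & \text{if }\gamma_*=3/4\,.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Examples]\label{t:examples}
Let $0\le\gamma<1$, $0<\epsilon<1-\gamma$ and $t_0>0$. There is a system with $Y=U=Z=\ell^2$ which satisfies the Assumptions~\ref{a:main}, with these exponents and with $G=0$, and has the following properties. The operator $A$ is diagonal with compact resolvent. The operators $A^{-\gamma}B$, $R^{-1}$ and $B^*P$ are bounded. The spectrum of $A_P$ is empty and, for some $C,c>0$,
\begin{enumerate}
\item[a)] if $\gamma<3/4$, then $e^{At}$ is analytic and $\|\Phi(t)\|\le C\exp(-c\,t^{\kappa(\gamma)})$ for $t\ge0$;
\item[b)] if $\gamma=3/4$, then $\|\Phi(t)\|\le C\exp(-c\,e^{t})$ for $t\ge0$;
\item[c)] if $\gamma>3/4$, then $\Phi(t)=0$ for $t\ge t_0$.
\end{enumerate}
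\end{theorem}

The two theorems decide the question of extinction for every pair of exponents.

\begin{corollary}\label{c:region}
Let $\gamma,\epsilon\in(0,1)$. Consider the systems with normal $A$ which satisfy the Assumptions~\ref{a:main} with these exponents. One of them has a nonzero optimal trajectory that vanishes in finite time if and only if
\begin{equation}\label{e:region}
\gamma>\frac34\qquad\text{and}\qquad\epsilon<\frac14\,.
\end{equation}
\end{corollary}

\begin{proof}
If \eqref{e:region} fails, then $\gamma_*\le3/4$ and Theorem~\ref{t:lower} applies. If it holds, use Theorem~\ref{t:examples} with $\epsilon$ and with any $\gamma'\in(3/4,\gamma_*)$. Condition 1 for $\gamma'$ implies condition 1 for $\gamma$, with $\eta$ halved.
\end{proof}

\begin{remarks}
i) The systems in a) belong to the classical parabolic class. In particular, an empty closed-loop spectrum already occurs with an analytic diagonal semigroup, a bounded $B$ and a boundedly invertible $R$.

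ii) Theorem~\ref{t:lower} covers every generator with a Riesz basis of eigenvectors. Some hypothesis on $A$ is indispensable: if $B=0$ and $R=0$, then $\Phi(t)=e^{At}$ can be any nilpotent semigroup.

iii) The examples are abstract systems with an infinite-dimensional control space. We do not claim that they arise from the boundary control of a PDE.
\end{remarks}

\section{From a resolvent estimate to the lower bounds}\label{s:lower}

We estimate the optimal pair with a weight of exponential rate $\tau$. Passing from the state to the control gains a factor $\tau^{\gamma_*-1}$. Passing back gains the same factor, but costs $\tau^{1/2}$ because the state equation is used backwards in time. The product $\tau^{2\gamma_*-3/2}$ accounts for the threshold $3/4$.

In this section the Assumptions~\ref{a:main} are in force, and $c,C$ denote positive constants which depend only on the system. The input-to-state map is
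\[
(Lu)(t)=\int_0^te^{A(t-r)}Bu(r)\,dr\,.
\]

\begin{lemma}\label{l:resolvent}
For $\re\lambda\ge0$ one has $\|(\lambda-A)^{-1}B\|_{\cL(U,Y)}\le C(1+\re\lambda)^{\gamma_*-1}$.
\end{lemma}

\begin{proof}
The case $\gamma=0$ is clear. Otherwise let $\tau=\re\lambda$. For $z\in\cD(A^*)$,
\begin{equation}\label{e:laplace}
B^*(\lambda-A^*)^{-1}\big(I-e^{-\lambda T}e^{A^*T}\big)z=\int_0^Te^{-\lambda t}B^*e^{A^*t}z\,dt\,.
\end{equation}
By exponential stability, the inverse of $I-e^{-\lambda T}e^{A^*T}$ is bounded uniformly in $\lambda$. Condition 1, and condition 2 with $p=1/\gamma$, therefore give
$\|B^*(\lambda-A^*)^{-1}\|\le C(1+\tau)^{\gamma-1}$.

It remains to obtain the bound $C\tau^{-\epsilon}$ for $\tau\ge1$. By \eqref{e:laplace} and condition 3c, the operators $B^*(\lambda-A^*)^{-1}{A^*}^{\epsilon}$ are uniformly bounded on $Y$. In particular $B^*{A^*}^{\epsilon-1}$ is bounded. The operator $K_\tau={A^*}^{1-\epsilon}(\tau-A^*)^{-1}$ has norm at most $C\tau^{-\epsilon}$, by the moment inequality. Since $I={A^*}^\epsilon K_\tau+\tau(\tau-A^*)^{-1}$, we have
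\[
B^*(\lambda-A^*)^{-1}=\big[B^*(\lambda-A^*)^{-1}{A^*}^\epsilon\big]K_\tau
+\big[B^*{A^*}^{\epsilon-1}\big]K_\tau\,\big[\tau(\lambda-A^*)^{-1}\big]\,.
\]
The three operators in brackets are uniformly bounded, and the assertion follows by taking adjoints.
\end{proof}

By the Paley-Wiener theorem, $L$ is bounded from $L^2(0,\infty;U)$ to $L^2(0,\infty;Y)$, and
\begin{equation}\label{e:constant-weight}
\|e^{-\tau\cdot}Le^{\tau\cdot}\|\le C(1+\tau)^{\gamma_*-1}\,,\qquad\tau\ge0\,.
\end{equation}
The same bound holds for weights of variable rate.

\begin{lemma}\label{l:weight}
Let $\tau\ge1$ and $t>0$, and let $\psi\in C^1([0,t])$ satisfy $\tau\le\psi'\le2\tau$. Then $e^{-\psi}Le^{\psi}$ has norm at most $C\tau^{\gamma_*-1}$ from $L^2(0,t;U)$ to $L^2(0,t;Y)$.
\end{lemma}

\begin{proof}
Set $\psi_1(r)=\psi(r)-\tau r/2$, so that $\tau/2\le\psi_1'\le3\tau/2$ and
\[
e^{-\psi}Le^\psi=e^{-\psi_1}\big(e^{-\tau\cdot/2}Le^{\tau\cdot/2}\big)e^{\psi_1}\,.
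\]
Decompose this operator into blocks along the intervals $[j/\tau,(j+1)/\tau)$. The block $(j,l)$ vanishes for $j<l$, by causality. For $j\ge l$ its norm is at most $C\tau^{\gamma_*-1}e^{-(j-l)/2}$, by \eqref{e:constant-weight}. Young's inequality for sequences concludes the proof.
\end{proof}

Given $\tau\ge1$ and $t>0$, we set
\[
\varphi(r)=\tau\Big(r+\frac{r^2}{4t}\Big)\,,\qquad \|g\|_\varphi=\|e^\varphi g\|_{L^2(0,2t)}\,.
\]
On $[0,2t]$ one has $\tau\le\varphi'\le2\tau$, $\varphi''=\tau/(2t)$ and $0\le\varphi\le3\tau t$. Normality is used only in the next lemma.

\begin{lemma}\label{l:carleman}
Let $A$ be similar to a normal operator and let $k\in L^2(0,2t;Y)$. If $g$ is a mild solution of $g'=Ag+k$ with $g(0)=g(2t)=0$, then $\|g\|_\varphi\le C(t/\tau)^{1/2}\|k\|_\varphi$.
\end{lemma}

\begin{proof}
Passing to an equivalent inner product, we may assume that $A$ is normal. Applying the spectral projections of bounded sets, we may also assume that it is bounded. Write $A=A_1+\ii A_2$ with $A_1,A_2$ self-adjoint and commuting, and put $h(r)=e^{\varphi(r)}e^{-\ii A_2r}g(r)$. Then
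\[
\|k\|_\varphi^2=\int_0^{2t}\|h'-(\varphi'+A_1)h\|^2
\ge-2\re\int_0^{2t}\big(h',(\varphi'+A_1)h\big)=\int_0^{2t}\varphi''\|h\|^2\,,
\]
and the last integral equals $\frac{\tau}{2t}\|g\|_\varphi^2$.
\end{proof}

\noindent
{\em Proof of Theorem~\ref{t:lower}.}

\smallskip\noindent
{\bf 1.} We claim that there is $t_*>0$ such that
\begin{equation}\label{e:three-times}
\|\Phi(s)x\|\le C\Big(\frac{\tau t}{s}\Big)^{1/2}
\Big(e^{-\tau s/3}\|x\|+e^{3\tau t}\|\Phi(t)x\|\Big)
\end{equation}
for all $x\in Y$, whenever
\begin{equation}\label{e:range}
\tau\ge\max\{1,1/s\}\,,\qquad 0<s\le t\le t_*\,\tau^{3-4\gamma_*}\,.
\end{equation}

Let $(u,y)$ be the optimal pair for $x$. The Euler equation of \eqref{e:cost} is $u=-L^*R^*Ry$. Split $y$ at the time $2t$. To the first part apply the adjoint of Lemma~\ref{l:weight}, on $(0,2t)$ and with $\psi=\varphi$. For the second part use the boundedness of $L^*$ and the bound $\|y\|_{L^2(t,\infty;Y)}\le C\|y(t)\|$, which follows from A1. This gives
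\begin{equation}\label{e:control}
\|u\|_\varphi\le C\tau^{\gamma_*-1}\|y\|_\varphi+Ce^{3\tau t}\|y(t)\|\,.
\end{equation}

Next we remove the unbounded term $Bu$ from the state equation. Let $w$ be the mild solution of $w'=(A-3\tau)w+Bu$, $w(0)=0$. Then $e^\varphi w=e^{-\psi}Le^{\psi}(e^\varphi u)$ with $\psi(r)=3\tau r-\varphi(r)$. Since $\tau\le\psi'\le2\tau$, Lemma~\ref{l:weight} and \eqref{e:control} yield
\begin{equation}\label{e:w}
\|w\|_\varphi\le C\tau^{2\gamma_*-2}\|y\|_\varphi+Ce^{3\tau t}\|y(t)\|\,.
\end{equation}
The difference $v=y-w$ is a mild solution in $Y$ of $v'=Av+3\tau w$.

Choose $\chi\in C_c^1(0,2t)$ with $0\le\chi\le1$, $\chi=1$ on $[s/3,t]$ and $|\chi'|\le C/s\le C\tau$. Apply Lemma~\ref{l:carleman} to $g=\chi v$, for which $k=3\tau\chi w+\chi'(y-w)$. Since $y=\chi v+\chi w+(1-\chi)y$ and $\tau t\ge1$, we obtain
\[
\|y\|_\varphi\le C(\tau t)^{1/2}\Big(\|w\|_\varphi+e^{\varphi(s/3)}\|x\|+e^{3\tau t}\|y(t)\|\Big)\,.
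\]
Insert \eqref{e:w}. The coefficient of $\|y\|_\varphi$ on the right becomes $C(t\,\tau^{4\gamma_*-3})^{1/2}$. Under \eqref{e:range} it is at most $1/2$, provided $t_*$ is small, so that this term can be absorbed. Finally, the boundedness of $\Phi(\cdot)$ gives
\[
\|y\|_\varphi\ge e^{\varphi(2s/3)}\|y\|_{L^2(2s/3,s;Y)}\ge c\,s^{1/2}e^{\varphi(2s/3)}\|y(s)\|\,.
\]
As $\varphi(2s/3)-\varphi(s/3)\ge\tau s/3$, the estimate \eqref{e:three-times} follows.

\smallskip\noindent
{\bf 2.} Since $\gamma_*\le3/4$, the choice $0<s\le t=t_*$ is admissible for all large $\tau$. If $\Phi(t_*)x=0$, we let $\tau\to\infty$ and find $\Phi(s)x=0$ for all $s\in(0,t_*]$, whence $x=0$. By the semigroup property every $\Phi(t)$ is injective.

\smallskip\noindent
{\bf 3.} Let $\gamma_*<3/4$ and $x\ne0$. For large $t$ take $s=1$ and $\tau=(t/t_*)^{1/(3-4\gamma_*)}$. Then $(\tau t)^{1/2}e^{-\tau/3}\to0$ as $t\to\infty$, while $\Phi(1)x\ne0$. Hence \eqref{e:three-times} gives $\|\Phi(t)x\|\ge e^{-4\tau t}$ for $t\ge t_x$. This is the first bound, because $\tau t$ is a fixed multiple of $t^{\kappa(\gamma_*)}$.

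\smallskip\noindent
{\bf 4.} Let $\gamma_*=3/4$ and $x\ne0$. With $s=t_*/2$ and $t=2s$, \eqref{e:three-times} implies
\[
\|\Phi(s)z\|\le C\big(e^{-\tau s/4}\|z\|+e^{7\tau s}\|\Phi(2s)z\|\big)\,,
\qquad z\in Y\,,\quad\tau\ge\max\{1,1/s\}\,.
\]
Put $q_m=\max\{1,\|\Phi(ms)x\|/\|\Phi((m+1)s)x\|\}$. Take $z=\Phi(ms)x$, and choose $\tau$ so that $e^{\tau s/4}$ is a large fixed multiple of $q_m$. The first term on the right is absorbed, and we get $q_{m+1}\le Cq_m^{28}$. Thus $\log q_m\le C_x28^m$, and
$\|\Phi(ms)x\|\ge\|x\|\exp(-C_x28^m)$. Since $\|\Phi(t)x\|\ge c\|\Phi(ms)x\|$ for $t\le ms$, the second bound follows with any $C>s^{-1}\log28$.
\qed

\section{From a chain of rings to an optimal state semigroup}\label{s:examples}

We construct the closed loop first and the control problem afterwards. The starting point is damped transport on a sequence of disjoint rings, which is a normal dynamics. A small coupling between neighbouring rings turns it into transport along a single line, on which every signal eventually travels towards infinite damping. This is a continuous form of the gradual exchange by which Berg \cite{berg} compares weighted shifts with normal operators. Subordination then supplies the damping of high frequencies that condition 3c requires. Finally, a change of variables shows that the coupling is an optimal feedback.

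Fix $\gamma$ and $\epsilon$ as in Theorem~\ref{t:examples}. We set $f(\zeta)=\iota\zeta+\zeta^\alpha$ for $\re\zeta>0$, and we choose $\iota\in\{0,1\}$, $\alpha\in(0,1)$ and a further parameter $a\ge1$ as follows:
\begin{equation}\label{e:parameters}
\begin{array}{llll}
\gamma<3/4: & \iota=0\,, & \max\Big\{1,\dfrac1{2-2\gamma}\Big\}<a<2\,, & \alpha=\dfrac1{a(2-2\gamma)}\,;\\[4mm]
\gamma\ge3/4: & \iota=1\,, & a=\dfrac1{2-2\gamma}\,, & \dfrac{\epsilon}{1-\gamma}<\alpha<1\,.
\end{array}
\end{equation}
All the objects below depend on an integer $n\ge3$, which will be taken large. The constants $c,C$ do not depend on $n$.

\subsection{Transport on a chain of rings}

Let
\[
\lambda_k=k^a\,,\qquad d_k=k^{a-1}\,,\qquad h_k=1/d_k\,,\qquad\delta_k=\lambda_{k+1}-\lambda_k\,.
\]
Then $c\le\delta_kh_k\le C$. On the space
\[
Y=\bigoplus_{k\ge n}L^2(-h_{k-1},h_k)
\]
consider the normal operator $H=\bigoplus_k(\partial_s+\lambda_k)$, with periodic boundary conditions on each interval. We call the $k$-th interval the $k$-th ring. An element $y=(y_k)$ of $Y$ is determined by the restriction $y_*$ of $y_n$ to $(-h_{n-1},0)$ and by the column vectors
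\[
p_k(\sigma)=\big(y_k(\sigma),\,y_{k+1}(\sigma-h_k)\big)\,,\qquad0<\sigma<h_k\,,\quad k\ge n\,.
\]
Fix real smooth functions $\rho_1,\rho_2,\rho_3$ of integral one, with compact supports in $(0,\frac13)$, $(\frac13,\frac23)$, $(\frac23,1)$ respectively. The coupling $V$ sends $y_*$ to $0$ and $p_k$ to $V_kp_k$, where
\[
V_k(\sigma)=d_k\begin{pmatrix}0&(\rho_1+\rho_3)(d_k\sigma)\,e^{\delta_k\sigma}\\
-\rho_2(d_k\sigma)\,e^{-\delta_k\sigma}&0\end{pmatrix}.
\]
Let $D$ and $\Sigma$ multiply the $k$-th ring by $d_k$ and by $(-1)^k$, respectively. The supports of the $\rho_i$ are disjoint and $V_k$ has zero diagonal. Therefore
\begin{equation}\label{e:algebra}
V^2=0\,,\qquad\Sigma V=-V\Sigma\,.
\end{equation}

\begin{lemma}\label{l:transport}
For large $n$, the operator $-(H+V)$ with domain $\cD(H)$ generates a bounded $C_0$-semigroup. For all $\lambda>0$ and $t\ge0$,
\[
\|e^{-t(H+V)}\|\le C\,e^{\lambda\ell(\lambda)-\lambda t}\,,
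\qquad\text{where}\quad\ell(\lambda):=2\sum_{k\ge n-1,\ k^a<\lambda}k^{1-a}\,.
\]
\end{lemma}

\begin{proof}
We have $\|Vy\|\le C\|Dy\|\le Cn^{-1}\|Hy\|$. So, for large $n$, $H+V$ maps $\cD(H)$ bijectively onto $Y$, and the elements of $\cD(H)$ carried by finitely many rings form a core.

Let $\Psi'=-\left(\begin{smallmatrix}0&\rho_1+\rho_3\\-\rho_2&0\end{smallmatrix}\right)\Psi$ and $\Psi(0)=I$. Then
\[
\Psi(1)=\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}
\begin{pmatrix}1&-1\\0&1\end{pmatrix}=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The matrices $\cG_k(\sigma)=\diag(1,e^{-\delta_k\sigma})\,\Psi(d_k\sigma)\diag(e^{\delta_k\sigma},1)$ and their inverses are bounded on $[0,h_k]$, uniformly in $k$. They satisfy $\cG_k(0)=I$, $\cG_k(h_k)=\Psi(1)$ and
\begin{equation}\label{e:gauge}
\big(\partial_\sigma+\diag(\lambda_k,\lambda_{k+1})+V_k\big)\cG_k
=\cG_k\big(\partial_\sigma+\diag(\lambda_{k+1},\lambda_k)\big)\,.
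\end{equation}
Write $p_k=\cG_k(q_k^+,q_k^-)$. The continuity of each $y_k$ around its ring becomes
\[
q_{k+1}^-(h_{k+1})=-q_k^-(0)\,,\qquad q_k^+(h_k)=q_{k+1}^+(0)\,,\qquad k\ge n\,,
\]
together with $-q_n^-(h_n)=y_*(-h_{n-1})$ and $y_*(0)=q_n^+(0)$. These conditions say that the functions
\[
\dots,\ -q_{n+2}^-,\ q_{n+1}^-,\ -q_n^-,\ y_*,\ q_n^+,\ q_{n+1}^+,\ \dots
\]
join continuously when they are placed one after another. This concatenation defines an isomorphism $\cW$ of $Y$ onto $L^2(\mathcal I)$, where $\mathcal I$ is an open interval, possibly the whole line. The norms of $\cW$ and $\cW^{-1}$ are at most $C$.

By \eqref{e:gauge}, on the core we have $\cW(H+V)=(\partial_s+\mu)\cW$. Here $\mu$ is a step function, with $\mu\ge\lambda_k$ on the pieces carrying $q_k^\pm$ and $\mu=\lambda_n$ on the middle piece. Consider the exponentially stable semigroup
\[
g(s)\longmapsto\exp\Big(-\int_{s-t}^s\mu\Big)\,g(s-t)
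\]
on $L^2(\mathcal I)$, where the right side is zero if $s-t\notin\mathcal I$. The image of the core consists of compactly supported $H^1$ functions, which lie in the domain of its generator. So this generator extends $-\cW(H+V)\cW^{-1}$. The former operator is injective and the latter is onto, hence they coincide.

Finally, the set $\{\mu<\lambda\}$ has measure at most $\ell(\lambda)$. Thus $\int_{s-t}^s\mu\ge\lambda(t-\ell(\lambda))$, which gives the estimate.
\end{proof}

We use subordination in the following form; see \cite[Chapter~13]{ssv} and \cite[\S\,IX.11]{yosida}. There are probability measures $\pi_t$ on $[0,\infty)$ with Laplace transforms $e^{-tf(\lambda)}$. If $-K$ generates a bounded $C_0$-semigroup, then $\int e^{-sK}\pi_t(ds)$ is a $C_0$-semigroup. Its generator $-f(K)$ is given on $\cD(K)$ by
\begin{equation}\label{e:balakrishnan}
f(K)x=\iota Kx+\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{\alpha-1}K(t+K)^{-1}x\,dt\,.
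\end{equation}
Integrating the estimate of Lemma~\ref{l:transport} against $\pi_t$, we obtain
\begin{equation}\label{e:model-decay}
\|e^{-tf(H+V)}\|\le C\exp\big(\lambda\ell(\lambda)-tf(\lambda)\big)\,,\qquad\lambda>0\,,\quad t\ge0\,.
\end{equation}

\subsection{A matrix calculus}

We identify $Y$ with $\ell^2$ through the orthonormal Fourier bases of the rings. The indices are the pairs $j=(k,l)$ with $k\ge n$ and $l\in\mathbb Z$. We write $\lambda_j=\lambda_k$ and $d_j=d_k$, so that
\[
H=\diag(\zeta_j)\,,\qquad\zeta_j=\lambda_k+\frac{2\pi\ii l}{h_{k-1}+h_k}\,.
\]
Since $d_j=\lambda_j^{1-1/a}$, we have
\begin{equation}\label{e:lattice}
d_j\le\lambda_j/n\,,\qquad|d_i-d_j|\le|\zeta_i-\zeta_j|\,,\qquad
|\zeta_i-\zeta_j|\ge c\,d_j\quad(i\ne j)\,.
\end{equation}
The weight
\[
w_{ij}=1+\frac{|\zeta_i-\zeta_j|}{\min\{d_i,d_j\}}
\]
satisfies $w_{ij}\le w_{ip}w_{pj}$. Indeed, let $d_i\le d_j$. Since $d_p\le d_i+|\zeta_i-\zeta_p|$,
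\[
w_{ip}w_{pj}\ge\Big(1+\frac{|\zeta_i-\zeta_p|}{d_i}\Big)\Big(1+\frac{|\zeta_p-\zeta_j|}{d_p}\Big)
\ge1+\frac{|\zeta_i-\zeta_p|+|\zeta_p-\zeta_j|}{d_i}\ge w_{ij}\,.
\]
Consequently, for each $r\ge0$,
\[
|K|_r=\max\Big\{\sup_i\sum_jw_{ij}^r|K_{ij}|\,,\ \sup_j\sum_iw_{ij}^r|K_{ij}|\Big\}
\]
is a Banach algebra norm on matrices. It is invariant under adjoints and, by Schur's test, dominates the operator norm.

For a matrix depending on $n$, we write $K=O(1)$ if $\limsup_{n\to\infty}|K|_r<\infty$ for every $r$. We write $K=o(1)$ if $|K|_r\to0$ for every $r$. A sequence $(c_j)$ of nonzero numbers is called \emph{slow} if
\[
|c_i/c_j-1|\le Cn^{-1}w_{ij}^s
\]
for some $C$ and $s$ independent of $n$. Products, reciprocals and moduli of slow sequences are slow, and so are real powers of positive slow sequences. Directly from the definitions,
\begin{equation}\label{e:commute}
\diag(c_j)\,K\diag(c_j)^{-1}=K+o(1)\qquad\text{if $K=O(1)$ and $(c_j)$ is slow.}
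\end{equation}
Thus, in a finite product of $O(1)$ matrices and slow diagonal matrices, all the diagonal factors can be moved to one side. For large $n$ the series which define such a product, and its action on $\ell^2$, converge absolutely in each coordinate. This justifies the algebra below. At the end only finitely many of the norms $|\cdot|_r$ will be needed.

Since $|\zeta_i-\zeta_j|\le w_{ij}d_j\le w_{ij}\lambda_j/n$, the sequences $\lambda_j$, $d_j$ and $t+\zeta_j$ are slow, the last one uniformly in $t\ge0$. Moreover,
\begin{equation}\label{e:V}
D^{-1}V=O(1)\,.
\end{equation}
To see this, note that $V_{ij}=0$ unless $i$ and $j$ lie on neighbouring rings $k$ and $k+1$. In that case put $\theta=h_k|\im(\zeta_i-\zeta_j)|$; then $w_{ij}\le C(1+\theta)$. Up to a bounded factor, $V_{ij}/d_i$ is the Fourier transform at $\pm\theta$ of a function from a fixed bounded subset of $C_c^\infty(0,1)$. So it decays faster than any power of $1+\theta$. On each of the two rings the numbers $h_k\im\zeta_j$ are spaced at least $c$ apart, and \eqref{e:V} follows.

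We now apply $f$ to the points $\zeta_j$. Set
\[
f_j=f(\zeta_j)\,,\qquad\nu_j=\re f_j\,,\qquad m_j=d_j|f'(\zeta_j)|\,,
\]
and let $\Lambda=\diag(\nu_j)$, $M=\diag(m_j)$.

\begin{lemma}\label{l:geometry}
There is $b>0$, independent of $n$, such that
\[
m_j\le C\nu_j/n\,,\qquad
2b\max\{m_i,m_j\}\le|f_i-f_j|\le Cw_{ij}^2m_j\quad(i\ne j)\,.
\]
The sequences $f'(\zeta_j)$, $m_j$, $f_j$ and $\nu_j$ are slow.
\end{lemma}

\begin{proof}
Let $g(\zeta)=\iota+|\zeta|^{\alpha-1}$. For $\re\zeta>0$,
\[
c\,g\le\re f'\le|f'|\le g\,,\qquad
\re f(\zeta)\ge c\big(\iota\re\zeta+|\zeta|^\alpha\big)\ge c\,g(\zeta)\re\zeta\,.
\]
With \eqref{e:lattice} this gives the first inequality.

The segment $[\zeta_j,\zeta_i]$ contains a piece of length $c\,d_j$ on which $|\zeta|\le2|\zeta_j|$, and hence $g\ge g(\zeta_j)/2$. Therefore $|f_i-f_j|\ge\int_{[\zeta_j,\zeta_i]}\re f'\,|d\zeta|\ge c\,m_j$. By symmetry the same holds with $m_i$.

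The whole segment has length at most $w_{ij}d_j$. On it $|\zeta|\ge\min\{d_i,d_j\}$, so that $|\zeta_j|\le w_{ij}|\zeta|$. It follows that $|f'|\le w_{ij}g(\zeta_j)$ and $|f''|\le w_{ij}^2g(\zeta_j)/\lambda_j$ there. Integration gives the upper bound for $|f_i-f_j|$ and shows that $f'(\zeta_j)$ is slow. Then $m_j$ is slow. Finally, $|f_i-f_j|\le Cw_{ij}^2\nu_j/n$ shows that $f_j$ and $\nu_j$ are slow.
\end{proof}

\begin{lemma}\label{l:linearization}
The matrix $N=\diag(f'(\zeta_j)/m_j)\,V$ satisfies
\[
N=O(1)\,,\qquad N^2=o(1)\,,\qquad\Sigma N=-N\Sigma\,.
\]
There is $N_1=N+o(1)$ such that, for large $n$, $\cD(f(H))\subset\cD(f(H+V))$ and
\[
f(H+V)=f(H)+MN_1\qquad\text{on }\cD(f(H))\,.
\]
\end{lemma}

\begin{proof}
The entries of $\Theta=\diag(f'(\zeta_j)/m_j)$ are slow and have modulus $1/d_j$. Hence $N=O(1)$, by \eqref{e:V}. From \eqref{e:algebra} we get $\Sigma N=-N\Sigma$ and $(\Theta N\Theta^{-1})N=\Theta^2V^2=0$. Then $N^2=o(1)$, by \eqref{e:commute}.

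Uniformly in $t\ge0$ we have $V(t+H)^{-1}=o(1)$. Using \eqref{e:commute} again, we find
\begin{align*}
(t+H)^{-1}-(t+H+V)^{-1}
&=(t+H)^{-1}V(t+H)^{-1}\big(I+V(t+H)^{-1}\big)^{-1}\\
&=D(t+H)^{-2}\big(D^{-1}V+K_t\big)\,,
\end{align*}
where $K_t=o(1)$ uniformly in $t$. By \eqref{e:balakrishnan}, the matrix of $f(H+V)-f(H)-\iota V$ is obtained by integrating this expression against $\frac{\sin\pi\alpha}{\pi}t^\alpha\,dt$. The integral of $(t+\zeta)^{-2}$ against this measure is $\alpha\zeta^{\alpha-1}$. Since $m_i\ge c\,d_i|\zeta_i|^{\alpha-1}$, the matrix of $f(H+V)-f(H)$ is $M(N+K)$, with
\[
|K_{ij}|\le C\int_0^\infty\omega_i(t)\,|(K_t)_{ij}|\,dt\,,\qquad
\omega_i(t)=\frac{|\zeta_i|^{1-\alpha}\,t^\alpha}{|t+\zeta_i|^2}\,.
\]
We have $\int_0^\infty\omega_i\le C$, which controls the row sums of $K$. We also have $\omega_i\le Cw_{ij}^3\omega_j$, which controls the column sums. Thus $|K|_r\le C\sup_t|K_t|_{r+3}$, that is, $K=o(1)$.

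With $N_1=N+K$ the identity now holds on finite sequences. It extends to $\cD(f(H))$, because $f(H+V)$ is closed and $MN_1f(H)^{-1}$ is bounded for large $n$.
\end{proof}

\subsection{The coupling as an optimal feedback}

An optimal feedback term $BB^*P$ is a product of two nonnegative operators. The next lemma brings the coupling into this form, at the price of moving the eigenvalues $f_j$ slightly. Let $\Pi=(I+\Sigma)/2$ be the orthogonal projection onto the even rings.

\begin{lemma}\label{l:normal-form}
For large $n$ there are matrices $S=I+o(1)$ and $\Xi$, with $\Xi^{\pm1}=O(1)$, and numbers $\xi_j$ with $|\xi_j-f_j|\le Cm_j$, such that
\begin{equation}\label{e:normal-form}
\big(f(H)+MN_1\big)S=-S\big(A-b\,W^{-1}M\Pi W\big)\,,
\end{equation}
where $A=\diag(-\xi_j)$ and $W=\Xi S$.
\end{lemma}

\begin{proof}
{\bf 1.} Put $\Xi=\exp(\Sigma N/b)$. The matrix $\Sigma N$ anticommutes with $\Sigma$, and $(\Sigma N)^2=-N^2=o(1)$. Hence
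\[
\Xi^{-1}\Sigma\,\Xi=\Sigma\exp(2\Sigma N/b)=\Sigma+2N/b+o(1)\,.
\]
By \eqref{e:commute}, this gives $b\,\Xi^{-1}M\Pi\,\Xi=M(b\Pi+N+o(1))$. Therefore
\begin{equation}\label{e:splitting}
f(H)+MN_1=H_1+ME+b\,\Xi^{-1}M\Pi\,\Xi\,,\qquad E=o(1)\,,
\end{equation}
where $H_1=f(H)-bM\Pi=:\diag(z_j)$. By Lemma~\ref{l:geometry},
\begin{equation}\label{e:gaps}
|z_i-z_j|\ge b\max\{m_i,m_j\}\,,\qquad i\ne j\,.
\end{equation}

\noindent
{\bf 2.} We diagonalize $H_1+ME$ by Friedrichs' method of similar operators (see \cite[Part~III, Chapter~XX]{ds}). We seek $S=I+K$, where $K$ has zero diagonal, and $\Delta=\diag(\Delta_j)$ such that $(H_1+ME)S=S(H_1+\Delta)$. Entry by entry, this means
\[
\Delta_j=m_j(E+EK)_{jj}\,,\qquad
K_{ij}=\frac{K_{ij}\Delta_j-m_i(E+EK)_{ij}}{z_i-z_j}\quad(i\ne j)\,.
\]
Substituting the first equation into the second gives a fixed point problem for $K$. By \eqref{e:gaps}, on the ball $|K|_r\le1$ the corresponding map is bounded by $4|E|_r/b$ and has Lipschitz constant at most $4|E|_r/b$.

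For large $n$ there is thus a unique fixed point with $|K|_0\le1$. For each $r$, once $4|E|_r<b$, it coincides with the fixed point in the ball $|K|_r\le1$. Hence $K=o(1)$, and $|\Delta_j|\le m_j$ for large $n$. Set $\xi_j=z_j+\Delta_j$. Multiplying \eqref{e:splitting} on the right by $S$ and using $\Xi^{-1}=SW^{-1}$, we obtain \eqref{e:normal-form}.
\end{proof}

\noindent
{\em Proof of Theorem~\ref{t:examples}.}

\smallskip\noindent
{\bf 1.} {\em The system.} Let $U=Z=Y$, and let $A$ and $W$ be as in Lemma~\ref{l:normal-form}. Since $|\xi_j-f_j|\le C\nu_j/n$, the sequence $\xi_j$ is slow and $\re\xi_j\ge\nu_j/2$ for large $n$. As $\nu_j\ge c|\zeta_j|^\alpha$, the diagonal operator $A$ has compact resolvent and generates an exponentially stable semigroup. Define
\[
B=b^{1/2}\Lambda^{1/2}W^{-1}M^{1/2}\Pi\,,\qquad P=\Lambda^{-1/2}W^*W\Lambda^{-1/2}\,.
\]
By \eqref{e:commute}, $B=(\Lambda M)^{1/2}B_0$ with $B_0=O(1)$. The operator $P$ is bounded and nonnegative. It maps $Y$ into $\cD(\Lambda)$, and $\cD(A)$ into $\cD(A)=\cD(A^*)$. Since $m_j\le C\nu_j/n$,
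\begin{equation}\label{e:gain}
B^*P=b^{1/2}\Pi M^{1/2}W\Lambda^{-1/2}=o(1)\,,
\end{equation}
and
\begin{equation}\label{e:feedback}
BB^*P=b\,\Lambda^{1/2}W^{-1}M\Pi W\Lambda^{-1/2}\,.
\end{equation}

\noindent
{\bf 2.} {\em The cost.} Consider the Hermitian matrix
\[
Q=-A^*P-PA+(B^*P)^*(B^*P)\,.
\]
The entries of $-A^*P-PA$ are $(\bar\xi_i+\xi_j)(\nu_i\nu_j)^{-1/2}(W^*W)_{ij}$. By Lemma~\ref{l:geometry}, $|\bar\xi_i+\xi_j-2\nu_j|\le Cw_{ij}^2\nu_j/n$, and $\nu_j$ is slow. Together with \eqref{e:gain}, this gives
\[
Q=2W^*W+o(1)\,.
\]
Since $W^{\pm1}=O(1)$, the operator $Q$ is bounded and coercive for large $n$. Put $R=Q^{1/2}$. Then $R$ is boundedly invertible, and $P$ satisfies \eqref{e:are} on finite sequences. By density it satisfies \eqref{e:are} on $\cD(A)$.

\smallskip\noindent
{\bf 3.} {\em Verification of the Assumptions~\ref{a:main}.} Let $\beta=1$ if $\iota=0$, and $\beta=1/\alpha$ if $\iota=1$. In both cases $\gamma+\beta\epsilon<1$. We claim that
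\begin{equation}\label{e:orders}
m_j\le C\nu_j^{2\gamma-1}\,,\qquad|\xi_j|\le C\nu_j^{\beta}\,.
\end{equation}
If $\iota=0$, then $\nu_j$ and $|\xi_j|$ are comparable to $|\zeta_j|^\alpha$, and by \eqref{e:parameters}
\[
m_j\le|\zeta_j|^{\alpha-1/a}=|\zeta_j|^{\alpha(2\gamma-1)}\,.
\]
If $\iota=1$, then $m_j\le2\lambda_j^{2\gamma-1}\le2\nu_j^{2\gamma-1}$ and $|\xi_j|\le C|\zeta_j|\le C\nu_j^{1/\alpha}$. This proves \eqref{e:orders}.

It follows that $\Lambda^{-\gamma}B$ and $A^{-\gamma}B$ are bounded; in particular $B$ is bounded when $\gamma=0$. It also follows that $e^{At}$ is analytic when $\iota=0$. Moreover, for some $\eta>0$,
\[
\|B^*e^{A^*t}\|\le C\sup_j\nu_j^\gamma e^{-\nu_jt/2}\le Ct^{-\gamma}e^{-\eta t}\,,\qquad
\|B^*e^{A^*t}{A^*}^\epsilon\|\le Ct^{-\gamma-\beta\epsilon}\,.
\]
Thus conditions 1, 2 and 3a hold with $G=0$, and 3c holds with any $q\in(1,2)$ such that $q(\gamma+\beta\epsilon)<1$. Condition 3b follows from \eqref{e:commute}, since $Q=O(1)$ and $|\xi_j|^\epsilon$ is slow. By A2 of Theorem~\ref{t:known}, $P$ is the optimal cost operator.

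\smallskip\noindent
{\bf 4.} {\em Identification of the optimal state.} Let $\cJ=S\Lambda^{-1/2}$, a bounded injective operator. Take $x\in\cD(A_P)$. By A3, $A_Px=Ax-BB^*Px$ in each coordinate. Then \eqref{e:feedback} and \eqref{e:normal-form} give $(f(H)+MN_1)\cJ x=-\cJ A_Px$, again in each coordinate. Thus
\[
\big(I+f(H)^{-1}MN_1\big)\cJ x\in\cD(f(H))\,.
\]
For large $n$ the operator $f(H)^{-1}MN_1$ has norm less than one, both on $Y$ and on $\cD(f(H))$. Hence $\cJ x\in\cD(f(H))$, and Lemma~\ref{l:linearization} yields $f(H+V)\cJ x=-\cJ A_Px$. By uniqueness for the Cauchy problem,
\begin{equation}\label{e:intertwine}
\cJ\Phi(t)=e^{-tf(H+V)}\cJ\,,\qquad t\ge0\,.
\end{equation}

The inverse of $\cJ$ is unbounded, so we recover the norm of $Y$ from the cost. We have $(Px,x)=\|\Xi\cJ x\|^2$. Since $R$ is invertible and $\Phi(\cdot)$ is bounded,
\[
\|\Phi(t+1)x\|^2\le C'\int_0^1\|R\Phi(s)\Phi(t)x\|^2\,ds\le C'\big(P\Phi(t)x,\Phi(t)x\big)\,.
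\]
Here $n$ is fixed, and $C'$ may depend on it. From \eqref{e:intertwine} and \eqref{e:model-decay} we conclude that
\begin{equation}\label{e:final}
\|\Phi(t+1)\|\le C'\exp\big(\lambda\ell(\lambda)-tf(\lambda)\big)\,,\qquad\lambda>0\,,\quad t\ge0\,.
\end{equation}

\noindent
{\bf 5.} {\em The three rates.} If $\gamma<3/4$, then $a<2$ and
\[
\lambda\ell(\lambda)\le C\lambda^{2/a}=Cf(\lambda)^{4-4\gamma}\,.
\]
Choose $\lambda$ so that $Cf(\lambda)^{3-4\gamma}=t/2$. Then \eqref{e:final} gives a).

If $\gamma=3/4$, then $a=2$. For $\lambda\ge1$ we have $\ell(\lambda)\le\log\lambda$ and $f(\lambda)\ge\lambda$. The choice $\lambda=e^{t-1}$, for $t\ge1$, gives b).

If $\gamma>3/4$, then $a>2$. We may take $n$ so large that $\ell(\lambda)\le t_0/2$ for all $\lambda$. Letting $\lambda\to\infty$ in \eqref{e:model-decay}, we find $e^{-tf(H+V)}=0$ for $t\ge t_0$. Since $\cJ$ is injective, \eqref{e:intertwine} gives c).

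In all three cases the growth bound of $\Phi(t)$ is $-\infty$. Hence the spectrum of $A_P$ is empty.
\qed

\section{The region of extinction: a PDE illustration}\label{s:plate}

The eigenvalues in Theorem~\ref{t:examples} fill a two-dimensional region. By contrast, the spectrum of a thermoelastic plate leaves almost every direction free at infinity. We show that in this situation formula \eqref{e:domain} does yield spectral information.

Call a ray from the origin \emph{regular} for an operator if its points $\lambda$ of large modulus lie in the resolvent set, and the resolvent has norm at most $C/|\lambda|$ there.

\begin{proposition}\label{p:rays}
Let the Assumptions~\ref{a:main} hold with $\epsilon<1-\gamma$. Then every ray which is regular for $A$ is regular for $A_P$.
\end{proposition}

\begin{proof}
Let $r\ge1$ and $0<\vartheta<1-\gamma$. Since resolvents commute, Lemma~\ref{l:resolvent} gives
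\[
\|A(t-A)^{-1}(r-A)^{-1}B\|\le C\max\{t,r\}^{\gamma-1}\,,\qquad t>0\,.
\]
So the integral in \eqref{e:balakrishnan}, with $K=-A$ and with $\vartheta$ in place of $\alpha$, converges absolutely on the range of $(r-A)^{-1}B$. This range therefore lies in $\cD(A^\vartheta)$, and $\|A^\vartheta(r-A)^{-1}B\|\le Cr^{\vartheta+\gamma-1}$.

Now let $\lambda$ lie on the ray, with $r=|\lambda|$ large. In the identity
\[
(\lambda-A)^{-1}=\big[I+(r-\lambda)(\lambda-A)^{-1}\big](r-A)^{-1}
\]
the bracket is uniformly bounded and commutes with $A^\vartheta$. Writing $K=B^*P\in\cL(\cD(A^\epsilon),U)$, we deduce that
\begin{gather*}
\|(\lambda-A)^{-1}B\|\le Cr^{\gamma-1}\,,\qquad\|K(\lambda-A)^{-1}\|\le Cr^{\epsilon-1}\,,\\
\|K(\lambda-A)^{-1}B\|\le Cr^{\epsilon+\gamma-1}\le1/2\,.
\end{gather*}
Given $z\in Y$, put
\[
u=\big(I+K(\lambda-A)^{-1}B\big)^{-1}K(\lambda-A)^{-1}z\,,\qquad x=(\lambda-A)^{-1}(z-Bu)\,.
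\]
Then $x\in\cD(A^\vartheta)$ for all $\vartheta<1-\gamma$, $Kx=u$, and $x-A^{-1}BKx=A^{-1}(\lambda x-z)\in\cD(A)$. By A3, $x\in\cD(A_P)$ and $(\lambda-A_P)x=z$. Furthermore,
\[
\|x\|\le C\big(r^{-1}+r^{\gamma+\epsilon-2}\big)\|z\|\le Cr^{-1}\|z\|\,.
\]
Finally, $(\lambda-A_P)x=0$ implies $x=-(\lambda-A)^{-1}BKx$. This forces $Kx=0$, and then $x=0$.
\end{proof}

{\em The PDE problem.} Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain and let $\rho>0$. The clamped plate with thermal control $g\in L^2(0,\infty;L^2(\partial\Omega))$ is described by
\begin{equation}\label{e:plate}
\begin{cases}
w_{tt}-\rho\Delta w_{tt}+\Delta^2w+\Delta\theta=0 & \text{in }(0,\infty)\times\Omega\,,\\
\theta_t-\Delta\theta-\Delta w_t=0 & \text{in }(0,\infty)\times\Omega\,,\\
w=\partial_\nu w=0\,,\quad\theta=g & \text{on }(0,\infty)\times\partial\Omega\,.
\end{cases}
\end{equation}

{\em Functional setup.} The state $(w,v,\theta)$, with $v=w_t$, belongs to $Y=H_0^2(\Omega)\times H_0^1(\Omega)\times L^2(\Omega)$. Let $A_D$ be the positive Dirichlet Laplacian and let $\cM=I+\rho A_D$. The Kirchhoff operator $A_0(w,v)=(v,-\cM^{-1}\Delta^2w)$, with domain $(H^3\cap H_0^2)\times H_0^2$, is skew-adjoint for the energy inner product. On $\cD(A)=\cD(A_0)\times\cD(A_D)$,
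\[
A(w,v,\theta)=\big(A_0(w,v)+(0,\cM^{-1}A_D\theta),\ -A_D\theta-A_Dv\big)\,.
\]

{\em Values of $\gamma$ and $\epsilon$.} The conditions on $(A,B)$ in the Assumptions~\ref{a:main} hold with any $\gamma\in(3/4,1)$ and any $\epsilon\in(0,1/4)$; see \cite[\S\,3.1]{ab-generator} and the references given there. This is exactly the region \eqref{e:region}, so the exponents alone do not exclude extinction.

\begin{theorem}\label{t:plate}
Consider \eqref{e:plate} with any $R\in\cL(Y,Z)$ that satisfies condition 3b for some $\epsilon\in(0,1/4)$. Then the generalized eigenvectors of $A_P$ span a dense subspace of $Y$, and so do those of $A_P^*$. For each $x\ne0$ there is $C_x>0$ such that $\|\Phi(t)x\|_Y\ge e^{-C_xt}$ for all large $t$.
\end{theorem}

\begin{proof}
Choose $\gamma\in(3/4,1-\epsilon)$.

\smallskip\noindent
{\bf 1.} Every ray which does not lie on a coordinate axis is regular for $A$. Estimates of this kind are the basis of \cite{lrt}; we include the short argument. The equation $(\lambda-A)(w,v,\theta)=(z_1,z_2,z_3)$ is equivalent to $\theta=(\lambda+A_D)^{-1}(z_3-A_Dv)$ together with
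\begin{multline*}
(\lambda-A_0)(w,v)+\big(0,\cM^{-1}A_D^2(\lambda+A_D)^{-1}v\big)\\
=\big(z_1,\ z_2+\cM^{-1}A_D(\lambda+A_D)^{-1}z_3\big)\,.
\end{multline*}
On the ray, the resolvents of $A_0$ and $-A_D$ have norm at most $C/|\lambda|$. By the spectral theorem, $\cM^{-1}A_D^2(\lambda+A_D)^{-1}$ is uniformly bounded on $H_0^1$, and $\cM^{-1}A_D(\lambda+A_D)^{-1}$ is uniformly bounded from $L^2$ to $H_0^1$. For large $|\lambda|$, a Neumann series gives a unique solution, with $\|(w,v)\|\le C\|z\|_Y/|\lambda|$. The formula for $\theta$ then gives the same bound for $\|\theta\|$. By Proposition~\ref{p:rays}, all these rays are regular for $A_P$, and hence also for $A_P^*$.

\smallskip\noindent
{\bf 2.} Since $\cD(A)\subset H^3\times H^2\times H^2$, the $k$-th singular value of $A^{-1}$ is at most $Ck^{-1/2}$. By the moment inequality and the min-max principle, that of $A^{-\epsilon}$ is at most $Ck^{-\epsilon/2}$. By \eqref{e:domain}, $A^\epsilon A_P^{-1}$ is bounded. So $A_P^{-1}$ belongs to the Schatten class of order $p$, for any $p>2/\epsilon$.

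\smallskip\noindent
{\bf 3.} We apply the following completeness theorem \cite[Part~II, Corollary~XI.9.31]{ds}. Let a closed densely defined operator on a Hilbert space have a resolvent in the Schatten class of order $p$. Suppose that the plane is divided into angles smaller than $\pi/p$ by finitely many rays, along which the resolvent exists and is polynomially bounded near infinity. Then the generalized eigenvectors span a dense subspace. By steps 1 and 2, this applies to $A_P$ and to $A_P^*$.

Given $x\ne0$, there is thus a generalized eigenvector $z$ of $A_P^*$ with $(x,z)_Y\ne0$. The function $(\Phi(t)x,z)_Y$ is an exponential times a nonzero polynomial. This proves the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab-uniqueness}
P.~Acquistapace, F.~Bucci, Uniqueness for Riccati equations with unbounded operator coefficients, arXiv:2012.05670.

\bibitem{ab-generator}
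P.~Acquistapace, F.~Bucci, On the infinitesimal generator of an optimal state semigroup, arXiv:2104.12747.

\bibitem{abl}
P.~Acquistapace, F.~Bucci, I.~Lasiecka, A theory of the infinite horizon LQ-problem for composite systems of PDEs with boundary control, {\em SIAM J. Math. Anal.} {\bf 45} (2013); arXiv:1202.5890.

\bibitem{agmon-nirenberg}
S.~Agmon, L.~Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, {\em Comm. Pure Appl. Math.} {\bf 20} (1967).

\bibitem{berg}
I.~D.~Berg, On approximation of normal operators by weighted shifts, {\em Michigan Math. J.} {\bf 21} (1975).

\bibitem{ds}
N.~Dunford, J.~T.~Schwartz, {\em Linear Operators}, Part II, Interscience, 1963; Part III, Wiley-Interscience, 1971.

\bibitem{elton}
D.~M.~Elton, Decay rates at infinity for solutions to periodic Schr\"odinger equations, {\em Proc. Roy. Soc. Edinburgh Sect. A} {\bf 150} (2020).

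\bibitem{filonov-krymskii}
N.~D.~Filonov, S.~T.~Krymskii, On the Landis conjecture in a cylinder, arXiv:2311.14491.

\bibitem{kuiper-zwart}
C.~R.~Kuiper, H.~J.~Zwart, Connections between the algebraic Riccati equation and the Hamiltonian for Riesz-spectral systems, {\em J. Math. Systems Estim. Control} {\bf 6} (1996).

\bibitem{lrt}
I.~Lasiecka, M.~Renardy, R.~Triggiani, Backward uniqueness for thermoelastic plates with rotational forces, {\em Semigroup Forum} {\bf 62} (2001).

\bibitem{lions-malgrange}
J.-L.~Lions, B.~Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, {\em Math. Scand.} {\bf 8} (1960).

\bibitem{meshkov}
V.~Z.~Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, {\em Math. USSR-Sb.} {\bf 72} (1992).

\bibitem{miller}
K.~Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, {\em Arch. Rational Mech. Anal.} {\bf 54} (1974).

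\bibitem{plis}
A.~Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, {\em Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} {\bf 11} (1963).

\bibitem{ssv}
R.~L.~Schilling, R.~Song, Z.~Vondra\v{c}ek, {\em Bernstein Functions}, 2nd ed., De Gruyter, 2012.

\bibitem{wyss}
C.~Wyss, Hamiltonians with Riesz bases of generalised eigenvectors and Riccati equations, arXiv:1005.5336.

\bibitem{yosida}
K.~Yosida, {\em Functional Analysis}, 6th ed., Springer, 1980.

\end{thebibliography}

\end{document}
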